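# Can the Modules of a Dynamic Program Be Learned from Final Answers?

Claude

*Autonomous unpublished manuscript*

### Polynomial-Time Guarantees for Independent Arc Features

## Abstract

A network that aligns with an algorithm only has to learn the algorithm's simple steps. The original guarantee for this principle assumes a label for every step and leaves end-to-end learning open. We give a polynomial-time end-to-end guarantee for its central example, shortest paths with an unknown cost function. Each training example carries one number, the possibly noisy length of the shortest path. The directed graph is arbitrary, and the cost may be any function of bounded norm in a kernel space, such as that of a wide MLP. We assume that arc features are i.i.d. and that the unknown density of the cost lies between two positive constants on an interval. The result extends to layered dynamic programs with a different unknown module at every stage, and to assignment, spanning tree and directed traveling salesman problems. The learner uses flow conservation to turn the recovery of costs into a linear program, whose stability we prove with a maximum principle. If learning parity with noise is hard, independence cannot be dropped and conservation cannot be weakened to monotonicity.

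## 1 Introduction

Graph Neural Networks (GNNs) learn many reasoning tasks on which unstructured networks fail. Xu et al. (2020) explain this by *algorithmic alignment*. A GNN has the same loops as the Bellman–Ford algorithm, so its modules only need to learn one relaxation step. In their main dynamic programming (DP) experiment, a GNN learns shortest paths under an unknown cost function while seeing nothing but the optimal total cost.

Their theory stops short of this kind of training. Their Theorem 3.6 trains the modules one after another on correct intermediate values, and its error bound can grow exponentially with depth. Without those values, the learner does not know which arcs the answer came from or how much each contributed. *When can the modules of an aligned network be learned efficiently from final answers alone?*

We show that a *conservation law* suffices, given i.i.d. features and a cost density bounded above and below. Regressing the answer on the features of a single arc reveals the order of the costs. It does not reveal their sizes, because a weak effect may come either from a small cost difference or from an arc that is seldom used. However, a path that enters an intermediate vertex must leave it. This fact yields a linear equation for the missing scale, with coefficients that can be estimated from pairs of adjacent arcs. We prove that the equation is stable wherever the costs matter.

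Under these assumptions we obtain polynomial-time learners in three settings:

- shortest paths in every directed graph, with a shared cost module (Theorem 4.1);
- layered min-plus DPs of any depth and width, with unrelated modules at different stages (Theorem 4.2);
- other optimization problems, including an NP-hard one, whose costs are learned without solving any instance (Corollary 4.3).

In each case the learned network also produces near-optimal solutions, although it has never seen one. The network has its minima and sums built in. It is trained by kernel regression followed by linear programming, and we make no claim about plain backpropagation.

Several works have made alignment rigorous in other ways. Nerem et al. (2025) and Wittig et al. (2026) prove that a small regularized loss on a suitable training set forces a GNN to extrapolate, provided that training reaches this loss. Fetrat Qharabagh et al. (2026) prove exact execution after training on local instructions. Closest in aim, Dai et al. (2026) learn a graph DP from final labels by training a readout on a random GNN. They treat fixed depth and finitely many colors, and their width bound is a tower in the depth. Joshi et al. (2025) show that end-to-end learning can be hard even when single steps are easy. To our knowledge, no earlier result learns nonlinear costs from optimal values alone in time polynomial in the size and depth of the DP.

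The problem also has relatives outside neural reasoning. Inverse optimization usually observes optimal solutions (Eppstein, 1999; Bärmann et al., 2018). Regression under self-selection can observe only a maximum, with linear models and Gaussian noise (Cherapanamjeri et al., 2023). We borrow the pairing of one item with the label of its whole instance from Blum and Kalai (1998), and we use the Isotron of Kalai and Sastry (2009) and Kakade et al. (2011). That derivatives of an expected optimum are choice probabilities is classical (McFadden, 1981). So are the signs of the interactions between adjacent arcs (Gale and Politof, 1981).

In summary, we identify a property of dynamic programs that replaces intermediate supervision. The new ingredients are the linear equation that calibrates the costs and the proof of its polynomial stability.

## 2 Preliminaries

**Reasoning tasks.** A *skeleton* consists of a set $E$ of at most $m$ elements, a nonempty family $\mathcal P\subseteq\{0,1\}^E$ of solutions, and real offsets $(Z_P)_{P\in\mathcal P}$. Its value at a cost vector $a$ is

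$$F(a)=\min_{P\in\mathcal P}\ \big(\langle P,a\rangle+Z_P\big).$$

We require $|F|\le m$ on $[0,1]^E$. For shortest paths, the elements are arcs, the solutions are paths, and the offsets are zero. In general the offsets are hidden from the learner and stand for the rest of a larger computation.

Each element has a feature $x_e\in\mathcal X$. An unknown *module* $c:\mathcal X\to[0,1]$ gives the costs $a_e=c(x_e)$. The answer is $y=F(a)$, and $P^*$ denotes the optimal solution. A training example shows the features and a label $Y\in[-m,m]$ whose mean, given the skeleton and the features, is $y$.

**Aligned networks.** The aligned network with module $f$ outputs $F_f=F((f(x_e))_{e\in E})$, and we write $P_f$ for a minimizer. For shortest paths, this is the min-aggregation GNN

$$h_v^{(k)}=\min\Big\{h_v^{(k-1)},\ \min_{e=(u,v)}\big(h_u^{(k-1)}+f(x_e)\big)\Big\},$$

run to convergence.

**Assumptions.** The parameters $m,B,\Lambda\ge1$ are known.

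**a) Independent features.** The skeleton has an arbitrary distribution. Given the skeleton, the features are i.i.d. from a fixed unknown distribution $\mathcal D$.

**b) Simple module.** We have $c(x)=\langle w,\phi(x)\rangle$ with $\|w\|\le B$, where $\phi$ is the feature map of a known kernel and $\|\phi(x)\|\le1$.

**c) Spread-out costs.** For $x\sim\mathcal D$, the cost $c(x)$ has an unknown density $\rho$ supported on an unknown interval $I=[t_-,t_+]$, and $1/\Lambda\le\rho\le\Lambda$ on $I$.

Assumption b) covers the scalar modules in Theorem 3.5 of Xu et al. (2020). On the unit sphere, a function $\sum_j\alpha_j(\beta_j^\top x)^{p_j}$ with each $p_j$ even or equal to one has norm $O(\sum_jp_j|\alpha_j|\|\beta_j\|^{p_j})$ for the tangent kernel of a two-layer MLP (Arora et al., 2019). We count an arithmetic operation or a kernel evaluation as one step.

**Regression with an unknown link.** We use the following result. It is the dimension-free guarantee for the Lipschitz Isotron, in kernel form, with the iterate chosen on held-out data.

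**Theorem 2.1 (Kakade et al., 2011).** *Suppose $Y'\in[0,1]$ and $\mathbb E[Y'\mid x]=\psi(\langle w,\phi(x)\rangle)$, where $\|w\|\le B$, $\|\phi\|\le1$, and $\psi:\mathbb R\to[0,1]$ is unknown, nondecreasing and 1-Lipschitz. With $\mathrm{poly}(B,1/\eta,\log(1/\delta))$ examples and time, one can find $h$ such that $\mathbb E(h(x)-\mathbb E[Y'\mid x])^2\le\eta$ with probability at least $1-\delta$.*

## 3 Theoretical Framework: Conservation Laws

Let $e$ be a uniformly random element of a random instance. Write $a^{e\leftarrow t}$ for the cost vector with $a_e$ overwritten by $t$. Define

$$g(t)=\mathbb E\,F(a^{e\leftarrow t}),\qquad p(t)=\Pr[\,e\text{ is in the optimal solution for }a^{e\leftarrow t}\,].$$

Then $\mathbb E[Y\mid x_e]=g(c(x_e))$ and $g'=p$. Theorem 2.1 therefore learns $g\circ c$. To invert $g$ we need the usage probability $p$, which is what a learner would read off from intermediate labels. We will obtain it from the structure of the task.

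### 3.1 Formalization of Conservation Laws

**Definition 3.1 (Conservation law).** A conservation law for a skeleton is a symmetric matrix $W\in[-1,1]^{E\times E}$ with unit diagonal, together with a vector $b$, such that:

1. $WP=b$ for all $P\in\mathcal P$, and $\sum_eb_e\ge1$.
2. For all $e\ne e'$, the function $W_{ee'}F$ has nonnegative mixed second differences in $(a_e,a_{e'})$ on $[0,1]^E$.

The first condition is a system of balance constraints. The second says that elements on the same side of a constraint compete, while elements on opposite sides support each other. For a single minimum $F(a)=\min_e(a_e+Z_e)$, all entries of $W$ and $b$ can be taken to be one.

Throughout this section, assumptions a)–c) hold and each example shows a conservation law for its skeleton. Define

$$H(t,t')=\mathbb E\sum_{e'\ne e}W_{ee'}\,F(a^{e\leftarrow t,\ e'\leftarrow t'}),\qquad \beta=\mathbb E\,b_e .$$

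Let $K(t,t')$ be the right derivative of $H$ in $t'$. Let $J$ be the mixed difference of $H$ over a rectangle:

$$J([s,s']\times[t,t'])=H(s',t')-H(s,t')-H(s',t)+H(s,t).$$

**Proposition 3.2 (Balance equation).** *The following hold on $I$.*

1. *$g'=p$, the function $p$ is nonincreasing and $m\Lambda$-Lipschitz, and $\mathbb E\,p(c(x))\ge1/m$.*
2. *$\beta\ge1/m$, and for every $t$,*
$$p(t)+\int_IK(t,t')\rho(t')\,dt'=\beta. \tag{3.1}$$
3. *$J\ge0$, so $K$ is nondecreasing in $t$. Moreover, $J(I\times[t,t_+])\le\Lambda\,p(t)$.*
4. *$H$ is $m$-Lipschitz in each argument, $K(t,\cdot)$ has total variation at most $m$, and $|\int_I K(t,t')\rho(t)\,dt|\le m\,p(t')$.*

The learner cannot differentiate with respect to a cost, but it can differentiate with respect to the cost's *rank*, that is, its quantile. The two derivatives differ by the factor $\rho$. In terms of ranks, (3.1) is therefore a *linear* equation for the unknown density.

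### 3.2 Conservation Implies End-to-End Learnability

Answers say little about costs that are almost never paid, and overestimating such costs is harmless. For a target $c'$ that differs from $c$ by a constant, we therefore use the loss

$$L(f,c')=\mathbb E_{x\sim\mathcal D}\Big[(c'(x)-f(x))^+ +p(c(x))\,(f(x)-c'(x))^+\Big].$$

**Theorem 3.3 (Conservation replaces intermediate labels).** *Assume independent features, a simple module and spread-out costs, as in a)–c). Suppose that each example shows a conservation law, and let $\epsilon,\delta\in(0,1/2)$. With*

$$(m\Lambda/\epsilon)^{O(\Lambda^2)}\cdot\mathrm{poly}(B,\log(1/\delta)) \tag{3.2}$$

*examples and time, one can find $f:\mathcal X\to[0,1]$ such that $L(f,c-t_-)\le\epsilon$ with probability at least $1-\delta$. If the offsets are known to be zero, one can instead achieve $L(f,c)\le\epsilon$. The learner never evaluates $F$.*

*If also $p\ge\pi$ on $I$ for a known $\pi>0$, then $\mathrm{poly}(m,B,\Lambda,1/\pi,1/\epsilon,\log(1/\delta))$ examples and time suffice.*

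This loss controls both answers and solutions. Let

$$D=\sum_{e\in E}(c(x_e)-f(x_e))^+ +\sum_{e\in P^*}(f(x_e)-c(x_e))^+ .$$

Evaluating $P^*$ under $f$ shows that $F_f$ is at most $y$ plus the second sum. The true cost of $P_f$ is at least $y$, and at most $F_f$ plus the first sum. Hence

$$|F_f-y|\le D,\qquad \mathrm{cost}(P_f)-y\le D,\qquad \mathbb E D\le m\,L(f,c). \tag{3.3}$$

**The learner.** Let $Q$ be the quantile function of the cost. Fix a large integer $N$ and a small $\alpha>0$. Put $t_i=Q(i/N)$, and for $i,j\in[N]$ put

$$G_i=N\big(g(t_i)-g(t_{i-1})\big),\qquad M_{ij}=H(t_i,t_j)-H(t_i,t_{j-1}).$$

1. **Rank.** Regress $Y$ on one random feature, and convert the resulting score to a rank.
2. **Measure.** Estimate $G_i$, $M_{ij}$, $\beta$ and $\mu=\mathbb E[Y/|E|]$.
3. **Calibrate.** Solve the linear program
$$\min_{r\in[1/\Lambda,\Lambda]^N}\ \max_i\ \Big|\,r_i\hat G_i+\sum_jr_j\hat M_{ij}-\hat\beta\,\Big|. \tag{3.4}$$
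4. **Output.** Let $\ell$ be the last index with $\hat G_\ell\ge\alpha$. Give the $i$-th bin of ranks the cost $d_i=\sum_{j\le i}1/(Nr_j)$ if $i\le\ell$, and the cost $1$ otherwise.

When the offsets are zero, $\mu$ also determines the additive constant $t_-$. Appendix D gives this detail and the exact form of the output.

Two lemmas carry the analysis. In the first, $\zeta$ is an independent uniform variable on $[0,1]$ that breaks ties.

**Lemma 3.4 (Ranks suffice for measurement).** *With $\mathrm{poly}(m,B,\Lambda,N,\log(1/\delta))$ examples and time, and with probability at least $1-\delta$, one obtains:*

1. *estimates of $\beta$, $\mu$ and all $G_i$ within $1/N$, and of all $M_{ij}$ within $1/N^2$;*
2. *a rank $\hat u(x,\zeta)$ that is always within $N^{-3}$ of a uniformly distributed variable $\tilde u(x,\zeta)$ satisfying $\mathbb E|g(Q(\tilde u))-g(c(x))|\le N^{-3}$.*

Let $\Delta_i=t_i-t_{i-1}$, and let $p_i=G_i/(N\Delta_i)$ be the average of $p$ over $[t_{i-1},t_i]$. For a solution $r$ of (3.4), let $\kappa_i=N\Delta_ir_i$. Perfect calibration means $\kappa_i=1$.

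**Lemma 3.5 (Maximum principle).** *Suppose the estimates are as accurate as in Lemma 3.4, and put $\xi=8m\Lambda^2/N$. Then for every $l\in[N]$,*

$$\max_{i,j\le l}|\kappa_i-\kappa_j|\ \le\ \min\Big\{\,9\Lambda^2\,(\xi/p_l)^{1/(4\Lambda^2)},\ \ 8\Lambda^2\,\xi/p_N\Big\}.$$

The balance equation says that each $\kappa_i$ is approximately a weighted average of the values of $\kappa$. This quickly gives the second bound. That bound is useless on dense graphs, where expensive arcs can be used with exponentially small probability. The first bound shows that errors at such costs cannot contaminate the costs that matter. Its proof rests on the symmetry of $W$: a cost level that is rarely used also rarely replaces another one.

## 4 Predicting What Aligned Networks Can Learn from Answers

### 4.1 Shortest Paths

Draw a directed graph with at most $m$ arcs, a source, and a different, reachable destination from any distribution. The graph may contain cycles. It is shown to the learner with its source and destination. Let $y$ be the length of the shortest path.

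**Theorem 4.1 (End-to-end learning of shortest paths).** *Under a)–c), a learner with the resources (3.2) finds, with probability at least $1-\delta$, a module $f$ such that*

$$\mathbb E|F_f-y|\le\epsilon\qquad\text{and}\qquad \mathbb E\big[\mathrm{cost}(P_f)-y\big]\le\epsilon .$$

For fixed $\Lambda$, this is polynomial time. No short paths or small graphs need to occur in training. The conservation law is $W=\frac12A^\top A$, where $A$ is the incidence matrix of the graph.

**Extrapolation.** If $p\ge\pi$, then $\mathbb E|f-c|\le L(f,c)/\pi$. The module then transfers to every skeleton with $m'$ elements, with expected error at most $m'L(f,c)/\pi$. The test features need only have marginal law $\mathcal D$ and may be dependent.

### 4.2 Dynamic Programming with One Module per Stage

The GNN of Xu et al. (2020) has a separate MLP in each iteration. The corresponding min-plus DP is

$$\mathrm{Answer}[k][v]=\min_u\big\{\mathrm{Answer}[k-1][u]+c_k(x_{k,u,v})\big\},\qquad k=1,\dots,n .$$

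It starts from one state with value zero, and $y$ is the value of a designated reachable state at stage $n$. The allowed transitions number at most $m$ in total. They are drawn from any distribution and shown to the learner.

**Theorem 4.2 (End-to-end learning of many modules).** *Suppose that, given the transitions, all features are independent and those of stage $k$ have law $\mathcal D_k$. Suppose each pair $(c_k,\mathcal D_k)$ satisfies b) and c). A learner with the resources (3.2) finds, with probability at least $1-\delta$, modules $f=(f_1,\dots,f_n)$ and a scalar $\hat T$ such that*

$$\mathbb E|F_f+\hat T-y|\le\epsilon\qquad\text{and}\qquad\mathbb E\big[\mathrm{cost}(P_f)-y\big]\le\epsilon .$$

Each module is learned separately from the same final answers, with the other stages treated as hidden offsets. No module is trained on the output of another, so the errors only add up with depth.

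### 4.3 Beyond Dynamic Programming

**Corollary 4.3.** *Under a)–c), the conclusion of Theorem 4.1 also holds for minimum-cost bipartite perfect matching, minimum spanning tree, and the directed traveling salesman problem, on feasible instances with at least two vertices.*

For the last problem, evaluating the aligned network is NP-hard, yet learning its module takes polynomial time for fixed $\Lambda$.

### 4.4 Limits of Alignment

In *learning parity with noise* (LPN), one must recover $s\in\{0,1\}^n$ from uniform vectors $z$ and the bits $\langle s,z\rangle\bmod2$, each flipped with probability $1/4$. This is widely believed to require superpolynomial time (see Blum et al., 2003). Both reductions below use the label noise that our theorems tolerate.

**Proposition 4.4 (Independence cannot be dropped).** *Weaken a) to require only that all features have the same marginal law. A learner with the guarantee of Theorem 4.1 would then solve LPN in polynomial time, even for $\Lambda=1$ and a fixed layered graph of width two.*

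**Proposition 4.5 (Monotonicity is not enough).** *There are monotone functions $F:[0,1]^m\to\{0,1\}$ with explicit polynomial-size circuits and the following property. Learning to predict $F(c(x_1),\dots,c(x_m))$ within expected error $\epsilon$ in time $\mathrm{poly}(m,B,1/\epsilon)$, under a)–c) with $\Lambda=2$, would solve LPN in polynomial time. This holds even if the features are uniform on $[0,1]$ and $c$ is increasing.*

In Proposition 4.5 the order of the costs is known in advance. Calibration is thus a computational barrier in its own right, and the conservation law is what removes it.

## 5 Conclusion

With independent features and spread-out costs, the modules of a shortest-path DP can be learned in polynomial time from its final answers, at any depth and width. Alignment alone does not guarantee this unless LPN is easy. The property we use in addition is that the solutions obey a conservation law.

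Several cases remain open. Our polynomial has a large degree that grows with $\Lambda$. Assumption c) excludes discrete costs and densities that vanish at an endpoint. We do not cover undirected shortest paths, or costs computed from shared vertex features, as in the experiment of Xu et al. (2020). It would also be valuable to know whether ordinary gradient descent can exploit the balance equation.

## A Proof of Proposition 3.2

**Uniqueness and part 2.** Two solutions cannot differ only at $e$, since the $e$-th entry of $W(P-P')$ would then be $\pm1$. The other costs are independent and have densities. So for every $t$, the optimum for $a^{e\leftarrow t}$ is almost surely unique. At such a point, $F$ is differentiable with gradient $P^*$.

Row $e$ of the conservation law reads

$$P^*_e+\sum_{e'\ne e}W_{ee'}P^*_{e'}=b_e .$$

Taking expectations with $a_e=t$ gives (3.1). Also $\beta=\mathbb E[|E|^{-1}\sum_eb_e]\ge1/m$.

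**Part 1, except the Lipschitz bound.** In each coordinate, $F$ is concave with slopes in $[0,1]$. Dominated convergence gives $g'=p$, and $p$ is nonincreasing. Since $b\ne0$, every solution is nonempty. Thus $\mathbb E\,p(c(x))=\mathbb E[|P^*|/|E|]\ge1/m$.

**Part 4.** The function $H$ is an average of sums of at most $m$ terms, each 1-Lipschitz in each argument. The right derivative of each term in $t'$ is $W_{ee'}$ times a nonincreasing function with values in $[0,1]$. This gives the first two claims. Integrating $t$ against $\rho$ restores the law of $a_e$, so

$$\Big|\int_IK(t,t')\rho(t)\,dt\Big|\le\mathbb E\sum_{e'\in E}\mathbf 1[\,e'\text{ is used for }a^{e'\leftarrow t'}\,]\le m\,p(t').$$

**Part 3 and the Lipschitz bound.** The second condition of Definition 3.1 gives $J\ge0$. For $s<s'$, equation (3.1) gives

$$p(s)-p(s')=\int_I\big(K(s',t')-K(s,t')\big)\rho(t')\,dt' .$$

The integrand is nonnegative, so assumption c) yields

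$$\Lambda^{-1}J([s,s']\times I)\ \le\ p(s)-p(s')\ \le\ \Lambda\,J([s,s']\times I). \tag{A.1}$$

A mixed difference of $F$ over $[s,s']\times I$ is the difference of two numbers in $[0,s'-s]$. Hence $J([s,s']\times I)\le m(s'-s)$, and $p$ is $m\Lambda$-Lipschitz.

Finally, $H$ is symmetric because $W$ is. The left inequality of (A.1) therefore gives

$$J(I\times[t,t_+])=J([t,t_+]\times I)\le\Lambda\,p(t).\qquad\blacksquare$$

## B Proof of Lemma 3.4

Let $\eta>0$ be a parameter, chosen below. We have $\mathbb E[Y\mid x_e]=g(c(x_e))$, where $g$ is nondecreasing and 1-Lipschitz with values in $[-m,m]$. Apply Theorem 2.1 to the pairs $(x_e,(Y+m)/(2m))$, extending the link by constants outside $I$. After rescaling, we obtain a score $z$ with $\mathbb E|z(x)-g(c(x))|\le\eta$.

**Ranks.** Put $\tilde z=z(x)+\eta\zeta$. Its distribution function $\Phi$ is continuous, so $\tilde u=\Phi(\tilde z)$ is uniform and $\tilde c=Q(\tilde u)$ has density $\rho$.

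The variable $g(\tilde c)$ is a nondecreasing function of $\tilde z$ and has the same law as $g(c(x))$. The monotone coupling of two real laws minimizes the expected distance. Hence $\mathbb E|\tilde z-g(\tilde c)|\le\mathbb E|\tilde z-g(c(x))|\le2\eta$, and

$$\mathbb E|g(\tilde c)-g(c(x))|\le4\eta. \tag{B.1}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\eta^{-2}\log(1/\delta))$ fresh samples give an empirical distribution function $\hat\Phi$ that is uniformly within $\eta$ of $\Phi$. Set $\hat u=\hat\Phi(\tilde z)$.

**The answer is nearly a function of the ranks.** Give each element its own $\zeta_e$, and let $\tilde a$ be the vector of the resulting values $\tilde c$. Replace $a_e$ by $\tilde a_e$ one element at a time. At each replacement, the other coordinates are i.i.d. with density $\rho$ and independent of $(a_e,\tilde a_e)$.

Let $g_e(t)$ be the mean of $F(a^{e\leftarrow t})$ for a fixed skeleton and element. Since $F$ is monotone, the expected absolute change given the skeleton and $(a_e,\tilde a_e)$ is $|g_e(\tilde a_e)-g_e(a_e)|$. All the $g_e$ are nondecreasing, so $\mathbb E\sum_e|g_e(t)-g_e(t')|\le m|g(t)-g(t')|$ for all $t,t'$. With (B.1), this gives

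$$\mathbb E|F(\tilde a)-y|\le4m\eta. \tag{B.2}$$

**Measurement.** For $0\le i\le N$, choose an interval $U_i\subseteq[0,1]$ of length $\lambda$ containing $i/N$. To estimate $H(t_i,t_j)$, average the statistic

$$\lambda^{-2}\,Y\sum_{e'\ne e}W_{ee'}\,\mathbf 1[\hat u_e\in U_i]\,\mathbf 1[\hat u_{e'}\in U_j].$$

Replacing $Y$ by $y$ does not change its mean. Replacing $\hat u$ by $\tilde u$ changes each indicator with probability at most $4\eta$. Together with (B.2), this shows that passing to $\tilde u$ and $F(\tilde a)$ changes the mean by $O(m^2\eta/\lambda^2)$.

The resulting mean is the average of $H(Q(u),Q(u'))$ over $U_i\times U_j$. Since $Q$ is $\Lambda$-Lipschitz, it lies within $2m\Lambda\lambda$ of $H(t_i,t_j)$. The statistic $\lambda^{-1}Y\,\mathbf 1[\hat u_e\in U_i]$ estimates $g(t_i)$ with the same bounds on its bias.

Take $\lambda=c_0/(m\Lambda N^2)$ and $\eta=c_0\lambda^2/(mN)^2$, for a small absolute constant $c_0$. Every bias is then at most $1/(4N^2)$, and $4\eta\le N^{-3}$. Hoeffding's inequality and a union bound give all $g(t_i)$ and $H(t_i,t_j)$ within $1/(2N^2)$ from polynomially many examples. The quantities $\beta$ and $\mu$ are means of observed variables bounded by $m$. Dividing $\delta$ among the steps completes the proof. $\blacksquare$

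## C Proof of Lemma 3.5

Put $R=\Lambda^2$ and $k_{ij}=M_{ij}/(N\Delta_j)$. Since $N\Delta_i\in[1/\Lambda,\Lambda]$, we have $\kappa_i\in[1/R,R]$. The sequence $p_i$ is nonincreasing. By Proposition 3.2(1), $p$ varies by at most $mR/N$ on each interval $[t_{i-1},t_i]$. In particular, $p_{i-1}-p_i\le\xi$.

**Step 1: the discrete equations.** The number $Nk_{ij}$ is the unweighted average of $K(t_i,\cdot)$ on $[t_{j-1},t_j]$. This interval has $\rho$-mass $1/N$, and the weighted and unweighted averages differ by at most the variation of $K(t_i,\cdot)$ there. Proposition 3.2(2) and (4) give

$$\Big|p_i+\sum_jk_{ij}-\beta\Big|\le\frac{mR}N+\frac mN\le\frac{2mR}N\le\xi. \tag{C.1}$$

So the feasible point $r_j=1/(N\Delta_j)$ has residual at most $2mR/N$ for the exact coefficients. The estimation errors change the residual of any feasible point by at most $3\Lambda/N$. The minimizer of (3.4) therefore satisfies

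$$\Big|\kappa_ip_i+\sum_j\kappa_jk_{ij}-\beta\Big|\le\frac{2mR+6\Lambda}N\le\xi. \tag{C.2}$$

**Step 2: an averaging identity.** Fix $i\le l$ and put

$$w_j=k_{lj}-k_{ij}=\frac{J([t_i,t_l]\times[t_{j-1},t_j])}{N\Delta_j}.$$

By Proposition 3.2(3), for every $h\in[N]$,

$$w_j\ge0,\qquad\sum_{j>h}w_j\le\Lambda\,J(I\times[t_h,t_+])\le R\,p(t_h)\le R\,p_h. \tag{C.3}$$

Subtract row $l$ from row $i$ in (C.2). From the result, subtract $\kappa_i$ times the same difference in (C.1). This gives

$$\Big|(\kappa_i-\kappa_l)\,p_l-\sum_j(\kappa_j-\kappa_i)\,w_j\Big|\le4R\xi. \tag{C.4}$$

**Step 3: an inequality for the oscillation.** Let $S_l=\max_{j\le l}\kappa_j$ and $O_l=S_l-\min_{j\le l}\kappa_j$. Choose $i\le l$ with $\kappa_i=S_l$. The terms with $j\le l$ in the sum in (C.4) are then nonpositive. Using (C.3),

$$(S_l-\kappa_l)\,p_l\le\sum_{j>l}(S_j-S_l)w_j+4R\xi\le R\sum_{h=l}^{N-1}p_h(S_{h+1}-S_h)+4R\xi .$$

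The same argument applies to the running minimum. Adding the two inequalities gives

$$p_lO_l\le R\sum_{h=l}^{N-1}p_h(O_{h+1}-O_h)+8R\xi. \tag{C.5}$$

For $l=N$, this says $O_N\le8R\xi/p_N$. Since $O_l\le O_N$, the second bound of the lemma follows.

**Step 4: decay of the oscillation.** We use the hole-filling device from elliptic regularity theory. Put $q_l=p_l+\xi$, so that $1\le q_{l-1}/q_l\le2$. Since $O_l\le R$, inequality (C.5) holds with $q$ in place of $p$ and $9R\xi$ in place of $8R\xi$. Define

$$V_l=\sum_{j>l}O_j(q_{j-1}-q_j)+O_Nq_N+9\xi .$$

Summation by parts turns that inequality into $q_lO_l\le R(V_l-q_lO_l)$. Hence

$$q_lO_l\le\theta V_l,\qquad\theta=\frac R{1+R}<1. \tag{C.6}$$

At $l=N$, this gives $V_N\le9(1+R)\xi$.

Define $\gamma$ by $2^{1-\gamma}=1+\theta$. Then

$$\gamma=-\log_2\Big(1-\frac1{2(1+R)}\Big)\ge\frac1{4R}.$$

By concavity, $1+\theta v\le(1+v)^{1-\gamma}$ for $v\in[0,1]$. So (C.6) yields

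$$V_{j-1}=V_j+O_j(q_{j-1}-q_j)\le V_j\Big(1+\theta\Big(\frac{q_{j-1}}{q_j}-1\Big)\Big)\le V_j\Big(\frac{q_{j-1}}{q_j}\Big)^{1-\gamma}.$$

Multiplying these inequalities and using $q_N\ge\xi$, we get $V_l\le9(1+R)\,\xi^\gamma q_l^{1-\gamma}$. By (C.6), $O_l\le9R(\xi/q_l)^\gamma$. Since $q_l\ge\max\{\xi,p_l\}$, the first bound follows. $\blacksquare$

## D Proof of Theorem 3.3

Write $X\lesssim X'$ if $X\le(2m\Lambda)^CX'$ for an absolute constant $C$. Set $\alpha=\epsilon/(2m\Lambda)^{C'}$ for a sufficiently large absolute constant $C'$. Choose the smallest $N$ for which

$$\xi\le\frac\alpha{4\Lambda}\Big(\frac\alpha{9\Lambda^2}\Big)^{4\Lambda^2}.$$

If a lower bound $\pi$ is given, require only $\xi\le\alpha\pi/(8\Lambda^2)$. In both cases $\xi\le\alpha/(4\Lambda)$ and $1/N\le\alpha/2$, and the resources are as claimed. Condition on the success of Lemma 3.4.

**The cutoff.** We have $G_i/p_i\in[1/\Lambda,\Lambda]$ whenever $p_i>0$, and $p_1\ge1/m-\xi$. So $\hat G_1\ge\alpha$, and the index $\ell$ exists. Its definition gives

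$$p_\ell\ge\frac\alpha{2\Lambda},\qquad p_j\le2\Lambda\alpha\quad\text{for }j>\ell. \tag{D.1}$$

For either choice of $N$, Lemma 3.5 gives $|\kappa_j-\kappa_1|\le\alpha$ for all $j\le\ell$.

**The scale.** Put $\omega_j=(p_j+\sum_ik_{ij})/N$. Averaging (C.1) and (C.2) over $i$ shows that both $\sum_j\omega_j$ and $\sum_j\kappa_j\omega_j$ are within $\xi$ of $\beta$.

The function $K(\cdot,t')$ is monotone and bounded by $m$. So $N^{-1}\sum_iK(t_i,t')$ is within $2m/N$ of $\int_I K(t,t')\rho(t)\,dt$. Proposition 3.2(4) then gives

$$|\omega_j|\le\frac{(m+1)p_j}N+\frac{2m}{N^2}.$$

Splitting the sum at $\ell$ and using (D.1),

$$\beta\,|\kappa_1-1|\le\sum_j|\kappa_j-\kappa_1|\,|\omega_j|+(1+\Lambda^2)\xi\lesssim\alpha .$$

Since $\beta\ge1/m$, we have $|\kappa_j-1|\lesssim\alpha$ for all $j\le\ell$. Recall that $d_i=\sum_{j\le i}\Delta_j/\kappa_j$, and put $\hat p_i=r_i\hat G_i$. It follows that

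$$|d_i-(t_i-t_-)|\lesssim\alpha,\qquad|\hat p_i-p_i|\lesssim\alpha\qquad\text{for }i\le\ell. \tag{D.2}$$

**The additive constant.** For the target $c'=c-t_-$, set $\hat t=0$. Now suppose that the offsets vanish and the target is $c'=c$. Then $y=\langle P^*,a\rangle$, so

$$\mu=\mathbb E[c\,p(c)]=t_-\,\mathbb E\,p(c)+\mathbb E[(c-t_-)\,p(c)].$$

By (D.1) and (D.2), the last two expectations equal $N^{-1}\sum_{i\le\ell}\hat p_i$ and $N^{-1}\sum_{i\le\ell}\hat p_id_i$, up to errors $\lesssim\alpha$. Since $\mathbb E\,p(c)\ge1/m$, solving for $t_-$ gives an estimate $\hat t$ with $|\hat t-t_-|\lesssim\alpha$.

**The output.** For $u\le\ell/N$, let $\hat Q(u)$ be $\hat t+d_{\lceil Nu\rceil}$ clipped to $[0,1]$, with $d_0=0$. For larger $u$, let $\hat Q(u)=1$. Output

$$f(x)=\int_0^1\hat Q(\hat u(x,\zeta))\,d\zeta .$$

The integrand is a step function with polynomially many pieces, so $f$ can be evaluated efficiently.

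The loss is convex in the prediction, so it suffices to bound it for $\hat Q(\hat u)$. This prediction equals $\hat Q(\tilde u)$ unless $\tilde u$ is within $N^{-3}$ of a grid point, which has probability $O(N^{-2})$.

Write $t=c(x)$, $\tilde t=Q(\tilde u)$ and $\Gamma=|g(t)-g(\tilde t)|$. Suppose that $p\ge v>0$ at one of the points $t,\tilde t$. Then $p\ge v/2$ within distance $v/(2m\Lambda)$ of that point, so

$$\Gamma\ge\frac v2\min\Big\{|t-\tilde t|,\frac v{2m\Lambda}\Big\}\ge\frac{v^2}{4m\Lambda}|t-\tilde t|. \tag{D.3}$$

There are two cases.

- If $\tilde u\le\ell/N$, then $p(\tilde t)\ge p_\ell-\xi\ge\alpha/(4\Lambda)$. By (D.2) and (D.3), the loss is $\lesssim\alpha+|t-\tilde t|\lesssim\alpha+\Gamma/\alpha^2$.
- If $\tilde u>\ell/N$, the prediction is $1$, so the loss is at most $p(t)$. Also $p(\tilde t)\lesssim\alpha$ by (D.1). Either $p(t)\le\alpha$, or (D.3) applies and gives $p(t)\le p(\tilde t)+m\Lambda|t-\tilde t|\lesssim\alpha+\Gamma/\alpha^2$.

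Finally, $\mathbb E\,\Gamma\le N^{-3}\le\alpha^3$. Hence $L(f,c')\lesssim\alpha$, which is at most $\epsilon$ by the choice of $C'$. $\blacksquare$

## E Proof of Theorem 4.1

Let $v_0$ be the source and $v_1$ the destination. Delete all loops, arcs into $v_0$ and arcs out of $v_1$. Let $\mathcal P$ consist of the simple paths from $v_0$ to $v_1$. Let $A_{ve}$ be $1$ if $e$ leaves $v$, $-1$ if $e$ enters $v$, and $0$ otherwise.

The matrix $W=\frac12A^\top A$ is symmetric, has unit diagonal, and has entries in $[-1,1]$. Every path satisfies $AP=\mathbf 1_{v_0}-\mathbf 1_{v_1}$. So $b=WP$ does not depend on $P$, and

$$\sum_eb_e=\tfrac12\big(\mathrm{outdeg}(v_0)+\mathrm{indeg}(v_1)\big)\ge1 .$$

For the second condition, it suffices to show that $A_{ve}A_{ve'}F$ has nonnegative mixed differences for every vertex $v$ and all $e\ne e'$. Let $v\notin\{v_0,v_1\}$, and let $\mathrm{dist}$ denote distance in the graph without $v$, with a large constant in place of infinity. Costs are nonnegative, so no walk is cheaper than the best simple path. Therefore

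$$F=\min\{\mathrm{dist}(v_0,v_1),\ X_{\rm in}+X_{\rm out}\},$$

where

$$X_{\rm in}=\min_{e=(u,v)}\big(\mathrm{dist}(v_0,u)+a_e\big),\qquad X_{\rm out}=\min_{e=(v,u)}\big(a_e+\mathrm{dist}(u,v_1)\big).$$

If $e$ and $e'$ both enter or both leave $v$, then $F=\min\{\psi(a_e),\psi'(a_{e'})\}$ with $\psi,\psi'$ nondecreasing. Such a function has nonnegative mixed differences. If one arc enters and the other leaves, then $F$ is a concave function of a sum $\psi(a_e)+\psi'(a_{e'})$ of nondecreasing functions. Its mixed differences are then nonpositive. At $v_0$ and $v_1$, only the first case occurs. In every case the sign agrees with $A_{ve}A_{ve'}$.

Apply Theorem 3.3 with zero offsets and accuracy $\epsilon/m$, and then use (3.3). $\blacksquare$

## F Proofs of Theorem 4.2 and Corollary 4.3

**Theorem 4.2.** Fix a stage $k$, and let $E$ be its set of transitions. Every complete path uses exactly one of them. So $y=\min_e(c_k(x_e)+Z_e)$, where $e$ ranges over the transitions that lie on a complete path and $Z_e$ is the cheapest cost of the rest of such a path.

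Given the transitions and these offsets, the features of stage $k$ are i.i.d. with law $\mathcal D_k$. The all-ones matrix and vector form a conservation law. Apply Theorem 3.3 with accuracy $\epsilon/(3m^2)$ and failure probability $\delta/(2n)$. This gives a module $f_k$ for the target $c_k-t_{-,k}$, where $t_{-,k}$ is the lower end of the cost interval of stage $k$.

The shifts lower the cost of every complete path by the same amount $T=\sum_kt_{-,k}$. Apply the argument of (3.3) to the shifted costs and sum over the $n\le m$ stages. This gives

$$\mathbb E|F_f+T-y|\le\epsilon/3,\qquad\mathbb E[\mathrm{cost}(P_f)-y]\le\epsilon/3 .$$

Let $\hat T$ estimate $\mathbb E[Y-F_f]$ within $\epsilon/3$ from fresh examples, with failure probability $\delta/2$. Then $|\hat T-T|\le2\epsilon/3$, and the claim follows. $\blacksquare$

**Corollary 4.3.** For matchings, group the edges by their left endpoint. For directed tours, group the arcs by their tail. Every solution uses exactly one element of each group. Let $W_{ee'}$ be one within a group and zero otherwise, so that $b=\mathbf 1$. As a function of the costs in one group, $F$ has the form $\min_e(a_e+Z_e)$, which has nonnegative mixed differences.

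For spanning trees, let $W$ be the all-ones matrix. All trees have the same size, which gives the first condition. Kruskal's algorithm gives

$$F(a)=\int_0^1\big(\mathrm{rank}(E)-\mathrm{rank}\{e:a_e\le t\}\big)\,dt,$$

where rank refers to the graphic matroid. Submodularity of the rank gives the second condition. In all three cases, Theorem 3.3 and (3.3) finish the proof. $\blacksquare$

## G Proofs of Propositions 4.4 and 4.5

If $\tilde q$ is a bit $q$ flipped with probability $1/4$, then $2\tilde q-\frac12$ has mean $q$. We use this to turn LPN samples into unbiased labels.

**Proposition 4.4.** The graph has vertices $(k,j)$ for $0\le k\le n$ and $j\in\{0,1\}$, with all four arcs between consecutive layers. The source is $(0,0)$ and the destination is $(n,0)$.

Given an LPN vector $z$, draw a uniform cyclic shift $k\mapsto i(k)$ of $[n]$, uniform bits $o_k$, and uniform $u_k\in[0,1]$. The arc from $(k-1,j)$ to $(k,j')$ gets the feature

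$$\big(i(k),\ z_{i(k)},\ j\oplus j'\oplus o_k,\ u_k\big).$$

Every feature is uniform on $[n]\times\{0,1\}^2\times[0,1]$. Define

$$c(i,v,o,u)=\tfrac12\big((o\oplus s_iv)+u\big).$$

This cost is uniform on $[0,1]$. It is linear in $u$ and the one-hot code of $(i,v,o)$, with $B=O(\sqrt n)$.

Along any source–destination path, the bits $o\oplus s_iv$ have parity $q=\langle s,z\rangle\oplus o_1\oplus\dots\oplus o_n$. Every pattern of bits with this parity occurs on some path. Hence $y=\frac12(q+\sum_ku_k)$, and an LPN sample supplies an unbiased label.

A predictor with expected error $1/100$ determines $\langle s,z\rangle$ on a uniform $z$ with error probability at most $1/25$. Comparing its predictions at $z$ and at $z$ with bit $i$ flipped, and taking a majority over many trials, recovers $s_i$. $\blacksquare$

**Proposition 4.5.** By padding, assume that $n$ is even. Split $[0,\frac12]$ into $2n$ equal intervals, indexed by $(i,j)\in[n]\times\{0,1\}$, with midpoints $\theta_{ij}$. Let $\psi_{ij}$ be the nonnegative tent with slopes $\pm\frac12$ on the corresponding interval. Define

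$$c(x)=x+\sum_i\psi_{i,s_i}(x).$$

This function is increasing, satisfies c) with $\Lambda=2$, and is linear in $(x,(\psi_{ij}(x))_{ij})$ with $B=O(\sqrt n)$.

The probability that $c(x)>\theta_{ij}$ is $1-\theta_{ij}$ if $j\ne s_i$, and is larger by $1/(24n)$ if $j=s_i$. So monotone threshold counts on $O(n^3)$ costs output all the bits $\mathbf 1[s_i=j]$, except with probability $2^{-n}$.

From $n$ further costs, form $z_i=\mathbf 1[a_i>\frac12]=\mathbf 1[x_i>\frac12]$. On the slice $|z|=n/2$, the negation of $z_i$ equals the monotone function $\mathbf 1[\sum_{j\ne i}z_j\ge n/2]$ (Berkowitz, 1982). Push the negations in a circuit for $\langle s,z\rangle\bmod2$ to its inputs, and substitute these monotone functions for the literals. This gives a monotone circuit $C$ that does not depend on $s$. Set

$$F=\mathbf 1[|z|>n/2]\ \vee\ \big(\mathbf 1[|z|\ge n/2]\wedge C\big).$$

Given an LPN sample, draw uniform features consistent with $z$. Use the known answer off the slice and the unbiased noisy parity on it. The result is within total variation distance $2^{-n}$ of a valid example.

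The slice has probability at least $1/(n+1)$. For large $n$, a learner with $\epsilon=1/(400(n+1))$ therefore predicts the parity on the slice with error probability at most $1/100$. A uniform point of the slice has $z_1\ne z_i$ with probability at least $1/2$. At such a point, comparing the predictions before and after swapping these two coordinates gives $s_1\oplus s_i$ with error probability at most $1/25$. Majority votes leave two candidates for $s$, and fresh LPN samples select the correct one. $\blacksquare$
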